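# Makespan and Covering Are the Only Tractable Ordered Objectives in High-Multiplicity Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the ordered objectives for high-multiplicity scheduling on identical machines with $d$ job sizes. Such an objective is a weighted sum of the sorted machine loads, with nonincreasing weights. Makespan minimization and machine covering can be solved in time $2^{2^{O(d)}}\cdot|I|^{O(1)}$. We prove that every other ordered objective is NP-hard already for $d=12$. This includes envy, the sum of the two largest loads, and the Gini index.

If the number of machines is given in unary, these objectives can be minimized in time $|I|^{2^{O(d)}}$. They remain W[1]-hard, and the exponential exponent is necessary under the ETH. For every fixed $d$, we also give an FPTAS for the excess cost over perfectly balanced loads.

The lower bounds come from an integer cone problem whose generators must agree in one coordinate. The same problem shows that envy-free allocation is NP-complete for two agent types and eight item types.

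**Keywords.** Integer cones, high-multiplicity scheduling, ordered norms, envy, parameterized complexity.

## 1 Introduction

Integer cones give a compact description of schedules with many identical jobs and machines. An instance consists of job sizes $p\in\mathbb Z_{>0}^d$, multiplicities $a\in\mathbb Z_{\ge0}^d$, and a number $m$ of machines, all encoded in binary. A *schedule* is a list of configurations $\xi_1,\dots,\xi_m\in\mathbb Z_{\ge0}^d$ with sum $a$, and machine $i$ has load $L_i=\langle p,\xi_i\rangle$. Once an interval of admissible loads is fixed, the admissible configurations are the lattice points of a polytope. The task is then to write $a$ as a sum of $m$ of these generators.

Goemans and Rothvoss [GR20] solved this task in time $|I|^{2^{O(d)}}$, where $|I|$ is the input length. Koana and Kumabe [KK26] proved that bin packing is fixed-parameter tractable (FPT) in $d$. Jansen, Ohnesorge, and Schumacher [JOS26] extended their approach to arbitrary polytopes with a convex cost per generator. In particular, the makespan, the minimum load, and $\sum_iL_i^q$ for a fixed integer $q\ge1$ can be optimized exactly in time $2^{2^{O(d)}}|I|^{O(1)}$. Known hardness results for a fixed number of job sizes, such as those of Koutecký and Zink [KZ25], use an unbounded number of machine types.

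A further objective in [JOS26] is the *envy* $\max_iL_i-\min_iL_i$; see also [BRVW21, JKZ25]. It is convex and symmetric in the loads, yet [JOS26] obtains only an additive approximation scheme for it. The exact algorithm charges each generator separately, whereas envy compares generators with one another. We ask which objectives of this second kind can be optimized exactly.

Write $L_{(1)}\ge\dots\ge L_{(m)}$ for the sorted loads. Given rational weights $w_1\ge\dots\ge w_m$, we study the problem

$$
\min\Big\{\Phi_w(L):=\sum_{i=1}^m w_iL_{(i)}\ :\ L\text{ is the load vector of a schedule}\Big\}. \tag{♠}
$$

For nonnegative weights, these are the ordered norms of minimum-norm load balancing [CS19]. An *ordered objective* specifies such a weight vector for every $m$. We require that the prefix sums $w_1+\dots+w_k$ can be computed in polynomial time from the binary encodings of $m$ and $k$.

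Call a weight vector *one-sided* if $w_2=\dots=w_m$ or $w_1=\dots=w_{m-1}$. Since the total load is fixed, (♠) is then makespan minimization, machine covering, or trivial. Theorem 1 shows that these are the only tractable cases.

**Theorem 1.** *Fix an ordered objective.*

1. *Instances with a one-sided weight vector can be solved in time $2^{2^{O(d)}}|I|^{O(1)}$.*
2. *Suppose the weight vector is one-sided for only finitely many $m$. Then the decision version of (♠) is NP-complete for $d\le12$.*
3. *Under the same hypothesis, (♠) is W[1]-hard in $d$ even if $m$ is given in unary. There is a constant $c>0$ such that, under the Exponential Time Hypothesis (ETH), this case cannot be solved in time $f(d)\cdot|I|^{2^{cd}}$ for any computable $f$.*

Part 1 follows directly from [JOS26]; the new statements are parts 2 and 3. They show that the algorithms of [GR20, KK26, JOS26] do not extend even from the largest load to the sum of the two largest loads, unless P = NP.

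We complement the lower bounds with two algorithms. Let $\bar L=\langle p,a\rangle/m$. The *imbalance* $\Psi_w(L):=\Phi_w(L-\bar L\mathbf 1)\ge0$ is the excess cost over perfectly balanced loads. It differs from $\Phi_w(L)$ by a constant, and it equals $\Phi_w(L)$ for envy and for the Gini index.

**Theorem 2.** *Fix an ordered objective.*

1. *The problem (♠) can be solved in time $m^{2^d}\cdot2^{2^{O(d)}}|I|^{O(1)}$.*
2. *For rational $\varepsilon\in(0,1]$, a schedule whose imbalance is at most $1+\varepsilon$ times the minimum can be computed in time $(|I|/\varepsilon)^{2^{O(d)}}$. For envy, time $2^{2^{O(d)}}(|I|/\varepsilon)^{O(1)}$ suffices.*

For unary $m$, the exponent $2^{\Theta(d)}$ is therefore tight. Table 1 lists some special cases.

*Table 1: Ordered objectives with $d$ job sizes. The last three rows are new. The tightness of their exponents assumes the ETH.*

| Objective | Weights | Binary $m$ | Unary $m$ |
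|---|---|---|---|
| Makespan | $(1,0,\dots,0)$ | FPT [KK26, JOS26] | FPT |
| Machine covering | $(0,\dots,0,-1)$ | FPT via [JOS26] | FPT |
| Envy | $(1,0,\dots,0,-1)$ | NP-hard for $d=12$ | exponent $2^{\Theta(d)}$ |
| Sum of the $k$ largest loads, $2\le k\le m-2$ | $(1,\dots,1,0,\dots,0)$ | NP-hard for $d=12$ | exponent $2^{\Theta(d)}$ |
| Gini index $\sum_{i<j}\lvert L_i-L_j\rvert$ | $w_i=m+1-2i$ | NP-hard for $d=12$ | exponent $2^{\Theta(d)}$ |

*Remark (Scope).* We do not determine the complexity for $2\le d\le11$. Our reductions use binary job multiplicities, so we also leave open whether (♠) is FPT in $d$ when all jobs are listed explicitly.

### 1.1 Proof Ideas

The framework of [JOS26] has integer and continuous coordinates, and each generator chooses them on its own. We add one *shared* coordinate, whose value $s$ is unknown but must be the same in all generators. If $\lambda$ generators each contribute $s$, their sum contains the product $\lambda s$ of two unknowns. One such product suffices to express the NP-complete quadratic equations of Manders and Adleman [MA78]. These equations have been used for block-structured integer programs before [JKL21].

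For unary $m$, the multiplicity $\lambda$ is small, but $s$ may still be huge. We use $\lambda$ as a prime divisor that reads one entry of a table stored by Chinese remaindering. With $O(\log k)$ coordinates, the generators perform $k^2$ such lookups and verify a $k$-clique. Addressing many generators with few bits and extracting digits from large numbers follow [KLM+24, JPT25, JOP26].

The main step is to obtain the shared coordinate from the objective alone. If the weights vary on a block of ranks, the objective prefers equal loads within the block. However, it usually also prefers a particular value of this common load. We cancel the second preference by trading load between two further machines whose ranks have different weights. Such a block and such a pair of ranks exist exactly when the weights are not one-sided.

### 1.2 An Application: Envy-Free Allocation

Suppose that $d$ types of items are to be distributed among $\tau$ types of agents with nonnegative additive valuations. All multiplicities are binary, and every item must be allocated. An allocation is *envy-free* if no agent values another bundle more than her own.

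Integer programming decides existence in FPT time when the number of individual agents is a parameter along with $d$; see [BKKN19] for high-multiplicity fair division with few agents. For generalized-mean welfare, [JOS26] shows that the number of agent *types* suffices. For envy-freeness it does not.

**Theorem 3.** *For $\tau=1$, the existence of an envy-free allocation can be decided in time $2^{2^{O(d)}}|I|^{O(1)}$. For $\tau=2$ and $d\le8$, it is NP-complete. This holds even if all agents but one are identical and the remaining agent disagrees with them on the value of a single item. For $\tau=2$ and a unary number of agents, the lower bounds of Theorem 1(3) hold.*

The proof appears in Appendix A.

## 2 Preliminaries

Our algorithms use the following special case of [JOS26, Theorem 1].

**Theorem 4** ([JOS26]). *Let $P^{(1)},\dots,P^{(\tau)}\subseteq\mathbb R^d$ be rational polytopes. Consider choosing a multiset of lattice points from each of them, subject to rational linear constraints on the $\tau$ sums and the $\tau$ cardinalities. In time $2^{\tau\log(\tau+1)2^{O(d)}}|I|^{O(1)}$, one can report infeasibility or find a solution with at most $2^{2d+1}$ distinct points per polytope.*

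Our lower bounds start from two problems.

- Given positive integers $\alpha,\beta,\gamma$, it is NP-complete to decide whether $\alpha s^2+\beta t=\gamma$ has a solution in nonnegative integers [MA78].
- Finding a $k$-clique in an $N$-vertex graph is W[1]-hard [DF95]. Under the ETH, it has no $f(k)N^{o(k)}$-time algorithm [CHKX06].

For $y\in\mathbb R^m$, let $\operatorname{top}_k(y)$ be the sum of its $k$ largest entries, and put $W=\sum_iw_i$. Summation by parts gives

$$
\Phi_w(y)=w_m\sum_iy_i+\sum_{k<m}(w_k-w_{k+1})\operatorname{top}_k(y). \tag{2.1}
$$

By the rearrangement inequality, $\Phi_w(y)\ge\sum_iw_{\pi(i)}y_i$ for every permutation $\pi$. Chebyshev's identity reads

$$
m\Phi_w(y)-W\sum_iy_i=\sum_{i<j}(w_i-w_j)(y_{(i)}-y_{(j)}).
$$

All its summands are nonnegative. Keeping only the pair $(1,m)$ yields

$$
\Phi_w(y)\ge\frac Wm\sum_iy_i+\frac{w_1-w_m}{m}\Big(\max_iy_i-\min_iy_i\Big). \tag{2.2}
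$$

The next lemma is the parity argument of Eisenbrand and Shmonin [ES06].

**Lemma 5** (Support Bound). *The problem (♠) has an optimal schedule with at most $2^d$ distinct configurations.*

*Proof.* Choose an optimal schedule minimizing $\sum_i\|\xi_i\|_2^2$. Suppose two distinct configurations agree modulo $2$, and replace both by their midpoint. By (2.1), $\Phi_w$ is convex and symmetric, so its value does not increase. The sum of squares strictly decreases, a contradiction. ∎

## 3 The Reduction

We prove Theorem 1 through an intermediate problem, which we call *Shared Point-in-Cone*. Its input consists of:

- an integer system $Bx=b$ in $h$ variables, where $Bx=0$ and $x\ge0$ imply $x=0$;
- vectors $z\in\mathbb Z_{\ge0}^h$ and $g\in\mathbb Z^h$;
- a target $\gamma\in\mathbb Z$ and a count $n\ge3$.

The generators are the points of the finite set $X=\{x\in\mathbb Z_{\ge0}^h:Bx=b\}$. The question is whether there are $x_1,\dots,x_n\in X$ with

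$$
\langle z,x_1\rangle=\dots=\langle z,x_n\rangle
\qquad\text{and}\qquad
\sum_{i=1}^n\langle g,x_i\rangle=\gamma. \tag{3.1}
$$

Without the first condition, or with a prescribed common value, Theorem 4 solves this problem in FPT time.

Sections 3.1 and 3.2 prove hardness for binary and unary $n$, respectively. Sections 3.3 and 3.4 transfer both results to scheduling. Throughout, $n_0\ge3$ is an arbitrary constant.

### 3.1 Multiplying with a Shared Coordinate

**Lemma 6** (Five Variables). *Shared Point-in-Cone is NP-hard for $h=5$ and $n\ge n_0$.*

*Proof.* Given $\alpha,\beta,\gamma$, put $n=\max\{2\gamma,n_0\}$. Use the variables $x=(u,\bar u,v,\bar v,y)$ and the single equation

$$
(\gamma+1)(u+\bar u)+\gamma(v+\bar v+y)=\gamma(\gamma+1).
$$

Since $\gamma$ and $\gamma+1$ are coprime, there are two kinds of generators:

- the first kind has $u+\bar u=\gamma$ and $v=\bar v=y=0$;
- the second kind has $u=\bar u=0$ and $v+\bar v+y=\gamma+1$.

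With $K=2(\alpha+\beta)+2$, define

$$
\langle z,x\rangle=u+v,\qquad
\langle g,x\rangle=K\big(n(u+\bar u)-\gamma(u+v)\big)+\alpha u+\beta y,
$$

and take $\gamma$ as the target.

Consider $n$ generators with common value $s=u+v$. Let $\lambda$ of them be of the first kind, and let $t$ be the sum of their $y$-coordinates over all $n$ generators. Then

$$
\sum_i\langle g,x_i\rangle=Kn\gamma(\lambda-s)+\alpha\lambda s+\beta t.
$$

We have $0\le\alpha\lambda s+\beta t\le(\alpha+\beta)n(\gamma+1)<Kn\gamma$ and $0<\gamma<Kn\gamma$. Hence the sum equals $\gamma$ if and only if $\lambda=s$ and $\alpha s^2+\beta t=\gamma$.

Conversely, let $(s,t)$ solve the quadratic equation, so that $s,t\le\gamma$. Take $s$ generators of the first kind with $u=s$, and $n-s\ge t$ generators of the second kind with $v=s$. Set $y=1$ in exactly $t$ of the latter and $y=0$ in the others. These generators satisfy (3.1). ∎

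### 3.2 Reading Tables with Small Multiplicities

We first express membership in an arbitrary set by one product with a small factor.

**Lemma 7** (Table Lookup). *Let $\emptyset\ne\mathcal G\subseteq\{0,\dots,R-1\}$. Let $\Lambda$ be the $R$-th prime exceeding $2R$, and let $n\ge\Lambda$. In time $n^{O(1)}$, one can compute integers $C,Q\ge2$ such that, for every $r\in\{0,\dots,R-1\}$:*

1. *if $r\in\mathcal G$, then $\lambda q+r=C$ for some integers $1\le\lambda\le\Lambda$ and $0\le q<Q$;*
2. *if $\lambda q+r=C$ for some integers $0\le\lambda\le n$ and $0\le q<Q$, then $r\in\mathcal G$.*

*Proof.* Assign distinct primes $\pi_r\in(2R,\Lambda]$ to the elements $r\in\mathcal G$. Let $D$ be the largest divisor of $n!$ that is coprime to all these primes. By Chinese remaindering, compute $C\ge2R$ with $O(n\log n)$ bits such that

$$
C\equiv-1\pmod D,\qquad C\equiv r\pmod{\pi_r}\quad(r\in\mathcal G).
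$$

Put $Q=\lfloor C/(2R)\rfloor+1$. For the first statement, take $\lambda=\pi_r$ and $q=(C-r)/\pi_r\le C/(2R)$.

For the second statement, $C-r>C/2$ and $q\le C/(2R)$ imply $\lambda>R$. If no $\pi_{r'}$ divides $\lambda$, then $\lambda$ divides $D$. It then also divides $r+1\le R$, which is impossible. Thus some $\pi_{r'}$ divides $\lambda$, and $r\equiv C\equiv r'\pmod{\pi_{r'}}$. Since $r,r'<\pi_{r'}$, we get $r=r'\in\mathcal G$. ∎

The following operations let one generator choose among exponentially many lookups. The proof is a standard linearization and is given in Appendix B.

**Lemma 8** (Digit Operations). *Let $j=\sum_{t<\kappa}2^tj_t$ for $0/1$ variables $j_t$, where $\kappa\ge1$. Let $y\in[0,U]$ be an integer variable and $D\ge2$ an integer constant. Each of the following relations can be expressed by linear equations with $O(\kappa)$ additional bounded nonnegative integer variables:*

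1. *$y'=\beta y$, for a $0/1$ variable $\beta$;*
2. *$y'=D^jy$;*
3. *$y'$ is the $j$-th digit of $y$ in base $D$.*

*The equations and the bounds can be computed in time polynomial in $2^\kappa+\log D+\log U$.*

**Lemma 9** (Logarithmically Many Variables). *Given an $N$-vertex graph and $2\le k\le N$, one can compute in time $N^{O(1)}$ an instance of Shared Point-in-Cone with $h=O(\log k)$ and $n_0\le n\le N^{O(1)}$. It is feasible if and only if the graph has a $k$-clique.*

*Proof.* By adding universal vertices, we may assume that $k$ is a power of two. Identify the vertices with $0,\dots,N-1$ and put $R=k^2N^2$. Encode indices $0\le i,i'<k$ and vertices $v,v'$ by

$$
r(i,i',v,v')=\big((ik+i')N+v\big)N+v'\in\{0,\dots,R-1\}.
$$

Let $\mathcal G$ contain the codes for which $i=i'$ or $vv'$ is an edge. Apply Lemma 7 with $n=\max\{k^2\Lambda,n_0\}$. Chebyshev's bound on the primes gives $n=N^{O(1)}$. Set

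$$
Z=n(Q+R)+C+1,\qquad E=n(Q+R+Z)+C+Z+1.
$$

A generator freely chooses integers $s\in[0,Q^{k^2})$ and $s'\in[0,N^k)$, the bits of $i$ and $i'$, and two further bits $\beta,\beta'$. Put $j=ik+i'$; its bits are those of $i$ and $i'$. Using Lemma 8, the generator computes:

- the $j$-th digit $q_j$ of $s$ in base $Q$;
- the digits $v_i$ and $v_{i'}$ of $s'$ in base $N$;
- the code $r_j=r(i,i',v_i,v_{i'})$, which is linear in these variables;
- the output $E^j\big(\beta q_j+\beta'(r_j+Z)\big)$.

This takes $O(\log k)$ bounded variables and coefficients of length $N^{O(1)}$. Give every variable $y$, with upper bound $U$, a complement $\bar y$ and the equation $y+\bar y=U$. The resulting system $Bx=b$ then satisfies the required kernel condition.

Let $\langle z,x\rangle=s+Q^{k^2}s'$, and let $\langle g,x\rangle$ be the output. The target is

$$
\gamma=(C+Z)\sum_{j<k^2}E^j.
$$

Suppose that (3.1) holds. All generators then have the same $s$ and $s'$, so the numbers $q_j$, $v_i$, and $r_j$ are common to all of them. Among the generators with index $j$, let $\lambda_j$ have $\beta=1$ and let $\mu_j$ have $\beta'=1$. By the choice of $E$, no carries occur in base $E$. Therefore

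$$
(\lambda_jq_j+\mu_jr_j)+\mu_jZ=C+Z\qquad(0\le j<k^2).
$$

Both $\lambda_jq_j+\mu_jr_j$ and $C$ are smaller than $Z$. Hence $\mu_j=1$ and $\lambda_jq_j+r_j=C$. Lemma 7 gives $r_j\in\mathcal G$ for all $j$, so $v_0,\dots,v_{k-1}$ form a clique.

Conversely, a clique determines $s'$ and codes $r_j\in\mathcal G$. Choose $\lambda_j$ and $q_j$ by Lemma 7(1), and let $s$ have the digits $q_j$. For each $j$, take $\lambda_j$ generators with index $j$ and $\beta=1$, exactly one of which has $\beta'=1$. These are at most $k^2\Lambda\le n$ generators. Complete the list with generators that have the same $s,s'$ and $\beta=\beta'=0$. ∎

### 3.3 Encoding Equations in the Job Sizes

We use the classical aggregation of Diophantine equations [GW72], reserving the lowest digit for a linear form of our choice.

**Lemma 10** (Aggregation). *Let $A\xi=e$ be an integer system in $d$ variables such that $A\xi=0$ and $\xi\ge0$ imply $\xi=0$. Let $a\in\mathbb Z_{\ge0}^d$ satisfy $Aa=me$, and let $\delta\in\mathbb Q^d$ and $\Delta>0$. In polynomial time, one can compute $p\in\mathbb Q_{>0}^d$ and $F\in\mathbb Z$ with $\langle p,a\rangle=mF+\langle\delta,a\rangle$ such that every integer vector $0\le\xi\le a$ satisfies*

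$$
\langle p,\xi\rangle=F+\langle\delta,\xi\rangle\ \text{ if }A\xi=e,
\qquad
|\langle p,\xi\rangle-F|>\Delta\ \text{ otherwise.}
$$

*Proof.* By Gordan's theorem, some integer combination of the rows of $A$ is strictly positive, and linear programming finds one. Append the corresponding redundant equation as the last of $\rho$ rows.

Choose an integer $U\ge\Delta$ that bounds the absolute values of the entries of $A$ and $\delta$. Let it also bound $|\langle\delta,\xi\rangle|$ and all $|\langle A_i,\xi\rangle-e_i|$ for $0\le\xi\le a$. With $H=4U+1$, put

$$
p=\delta+\sum_{i=1}^\rho H^iA_i,\qquad F=\sum_{i=1}^\rho H^ie_i.
$$

The two identities in the statement are immediate. Note that $U\sum_{t<i}H^t\le H^i/4$. Since the last row is positive, this gives $p>0$. If $i$ is the last row violated by $\xi$, it also gives $|\langle p,\xi\rangle-F|\ge3H^i/4>\Delta$. ∎

### 3.4 Simulating the Shared Coordinate

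**Proposition 11** (Simulation). *Consider an instance of Shared Point-in-Cone with $h$ variables and count $n$. Suppose that the weight vector for $m=n+2$ is not one-sided. In polynomial time, one can compute a scheduling instance with $m$ machines and at most $h+7$ job sizes, together with a threshold $V$. The optimum of (♠) is at most $V$ if and only if (3.1) has a solution.*

*Proof.* The intended schedule has $n$ *workers*, one *counterweight*, and one *sink*. The workers hold the generators, and the sink receives all unused jobs.

**Choosing the ranks.** Since the weights are not one-sided, one of two cases applies.

- *Case I: $w_2>w_{m-1}$.* The counterweight gets rank $1$, the workers get ranks $2,\dots,m-1$, and the sink gets rank $m$.
- *Case II: $w_1>w_2=w_{m-1}>w_m$.* The workers get ranks $1,\dots,m-2$, the counterweight gets rank $m-1$, and the sink gets rank $m$.

Let $w'$ be the weight of the counterweight and $w''=w_m$ that of the sink. Let $\bar w$ be the mean weight of the workers, and let $\omega$ be the difference between their largest and smallest weights. In both cases, $\omega>0$ and $w'>w''$. Define

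$$
\theta=\frac{\bar w-w''}{w'-w''}\ge0.
$$

**Defining the jobs.** Compute an integer $U\ge1$ that bounds all coordinates of points in $X$. Put $M=U\|z\|_1$ and $G=U\|g\|_1+|\gamma|+1$. A configuration is a vector

$$
\xi=(x,\ g^+,\ g^-,\ \bar z,\ \sigma,\ \bar\sigma,\ t_1,\ t_2)\in\mathbb Z_{\ge0}^{h+7},
$$

and the job multiplicities are

$$
a=(nU\mathbf 1,\ nG+\gamma,\ nG-\gamma,\ nM,\ nM,\ nM,\ 1,\ 1).
$$

The last two jobs are the *markers* of the counterweight and the sink. Write $\xi^\circ$ and $a^\circ$ for these vectors without the markers. The following table defines a matrix $A^\circ$ and right-hand sides $e$ and $e'$.

| Row | $A^\circ\xi^\circ$ | Worker: $e$ | Counterweight: $e'$ |
|---|---|---|---|
| (R1) | $g^++g^-$ | $2G$ | $0$ |
| (R2) | $Bx$ | $b$ | $0$ |
| (R3) | $g^+-g^--2\langle g,x\rangle$ | $0$ | $0$ |
| (R4) | $\langle z,x\rangle+\bar z+\sigma$ | $M$ | $nM$ |
| (R5) | $\sigma+\bar\sigma$ | $0$ | $nM$ |

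Put $e''=A^\circ a^\circ-ne-e'$ and

$$
A\xi:=A^\circ\xi^\circ+t_1(e-e')+t_2(e-e'').
$$

Then $Aa=me$. The first entry of $e''$ is zero, so the first row of $A\xi=e$ reads

$$
g^++g^-+2G(t_1+t_2)=2G. \tag{3.2}
$$

Suppose that $A\xi=0$ and $\xi\ge0$. Row (R1) gives $g^\pm=t_1=t_2=0$, and (R2) then gives $x=0$. Rows (R5) and (R4) give $\sigma=\bar\sigma=\bar z=0$. Thus Lemma 10 applies to $A$.

**Defining the sizes.** Put $\Omega=\langle z,nU\mathbf 1\rangle+\theta nM$ and

$$
\langle\delta,\xi\rangle=\langle z,x\rangle+\theta\sigma+o_1t_1+o_2t_2,
$$

where $(o_1,o_2)=(\Omega,-\Omega)$ in Case I and $(o_1,o_2)=(-\Omega,-2\Omega)$ in Case II. For $0\le\xi\le a$, the first two terms sum to a value in $[0,\Omega]$. Define

$$
\Sigma=\langle\delta,a\rangle,\qquad
V_0=w''\Sigma+(w'-w'')(o_1+\theta nM),\qquad
\Delta=1+|\Sigma|+\frac{m|V_0|+|W\Sigma|}{w_1-w_m}.
$$

Obtain $p$ and $F$ from Lemma 10, and set $V=FW+V_0$. For any schedule, write $y_i=L_i-F$. Then $\sum_iy_i=\Sigma$, and $\Phi_w(L)\le V$ is equivalent to $\Phi_w(y)\le V_0$.

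We will use the following identity. If the workers have total offset $Y$, and the counterweight and the sink have offsets $y'$ and $y''=\Sigma-Y-y'$, then

$$
\bar wY+w'y'+w''y''=w''\Sigma+(w'-w'')(\theta Y+y'). \tag{3.3}
$$

**Completeness.** Let $x_1,\dots,x_n$ satisfy (3.1) with common value $s\in[0,M]$.

- Worker $i$ receives $x=x_i$, $g^\pm=G\pm\langle g,x_i\rangle$, and $\bar z=M-s$.
- The counterweight receives its marker, $\bar z=\bar\sigma=ns$, and $\sigma=nM-ns$.
- The sink receives all remaining jobs.

No multiplicity is exceeded. The workers and the counterweight satisfy $A\xi=e$ by the table. The sink satisfies it because $Aa=me$. Hence every offset equals $\langle\delta,\xi\rangle$.

By the choice of $o_1$ and $o_2$, the intended ranks sort the loads. Every worker has offset $s$, so $\Phi_w(y)$ equals the left-hand side of (3.3) with $Y=ns$ and $y'=o_1+\theta(nM-Y)$. Its value is $V_0$.

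**Soundness.** Consider a schedule with $\Phi_w(y)\le V_0$. If some machine violates $A\xi=e$, then $|y_i|>\Delta$ for that machine. The mean offset is $\Sigma/m$, so $\max y-\min y>\Delta-|\Sigma|$. Inequality (2.2) then gives $\Phi_w(y)>V_0$, a contradiction. Thus all machines satisfy $A\xi=e$.

By (3.2), the markers lie on two different machines, and these hold no jobs of the types $g^\pm$. Call them the counterweight and the sink, and call the other $n$ machines workers.

Worker $i$ holds some $x_i\in X$ by (R2). Put $z_i=\langle z,x_i\rangle$ and $Y=\sum_iz_i$. The other rows show that it has $g^+=G+\langle g,x_i\rangle$, $\sigma=0$, and $\bar z=M-z_i$. In particular, its offset is $z_i$. The workers hold all $nG+\gamma$ jobs of type $g^+$, so

$$
\sum_i\langle g,x_i\rangle=\gamma.
$$

The workers also hold $nM-Y$ jobs of type $\bar z$, which leaves at most $Y$ for the counterweight. The counterweight has $x=0$ by (R2), and hence $\sigma\ge nM-Y$ by (R4). Its offset therefore satisfies

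$$
y'\ge o_1+\theta(nM-Y).
$$

Give the counterweight and the sink their intended ranks, and place the workers on the remaining ranks in sorted order. Apply the rearrangement inequality, then (2.2) to the workers, and finally (3.3). This gives

$$
\Phi_w(y)\ \ge\ \bar wY+w'y'+w''y''+\frac\omega n\Big(\max_iz_i-\min_iz_i\Big)
\ \ge\ V_0+\frac\omega n\Big(\max_iz_i-\min_iz_i\Big).
$$

Since $\omega>0$, all $z_i$ are equal, and (3.1) holds.

The construction needs only a constant number of prefix sums of $w$, and all numbers have polynomial length. Multiplying $p$ and $V$ by a common denominator makes the sizes integral. ∎

### 3.5 Completing the Classification

*Proof of Theorem 1.* If $w_2=\dots=w_m$, then $\Phi_w(L)=w_m\langle p,a\rangle+(w_1-w_m)\max_iL_i$. If $w_1=\dots=w_{m-1}$, then $\Phi_w(L)=w_1\langle p,a\rangle-(w_1-w_m)\min_iL_i$. In both cases, binary search on a single load bound and Theorem 4 with $\tau=1$ prove part 1.

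For the other parts, choose $n_0$ so that the weights are not one-sided for any $m\ge n_0$. Lemma 6 and Proposition 11 give NP-hardness for $d\le5+7=12$. Lemma 5 provides a certificate of polynomial size, whose cost can be evaluated from prefix sums. This proves part 2.

Lemma 9 and Proposition 11 reduce $k$-Clique to (♠) in time $N^{O(1)}$, with $m$ in unary and $d\le c_1\log_2k$ for an absolute constant $c_1$. This proves W[1]-hardness. For $c=1/(2c_1)$, an algorithm with running time $f(d)|I|^{2^{cd}}$ would find cliques in time $f'(k)N^{O(\sqrt k)}$, contradicting the ETH. ∎

## 4 The Algorithms

### 4.1 Enumerating the Multiplicities

*Proof of Theorem 2(1).* By Lemma 5, it suffices to consider $r\le2^d$ configurations. Enumerate $r$ and positive multiplicities $\lambda_1,\dots,\lambda_r$ with sum $m$. For each choice, solve the integer program in $\xi_1,\dots,\xi_r\in\mathbb Z_{\ge0}^d$ with the constraints

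$$
\sum_j\lambda_j\xi_j=a,\qquad\langle p,\xi_1\rangle\ge\dots\ge\langle p,\xi_r\rangle.
$$

The ranks occupied by each configuration are now known. The objective is therefore linear, and its coefficients are obtained from prefix sums. There are at most $d2^d$ variables, so Kannan's algorithm [Kan87] takes time $2^{2^{O(d)}}|I|^{O(1)}$ for each of the at most $2^dm^{2^d}$ choices. ∎

### 4.2 Approximating the Imbalance

As in [CS19], we approximate all sums $\operatorname{top}_k$ at once. Here we apply them to deviations from the mean, which have both signs. Write $y^+$ and $y^-$ for the positive and negative parts of $y$.

**Lemma 12.** *If $\sum_iy_i=0$ and $1\le k<m$, then $\operatorname{top}_k(y)=\min\{\operatorname{top}_k(y^+),\operatorname{top}_{m-k}(y^-)\}$.*

*Proof.* Both terms of the minimum are at most $S=\|y^+\|_1=\|y^-\|_1$. If $y$ has at least $k$ positive entries, the first term equals $\operatorname{top}_k(y)$ and the second equals $S$. Otherwise the first term equals $S$. The $m-k$ smallest entries are then nonpositive and sum to $-\operatorname{top}_k(y)$, so the second term equals $\operatorname{top}_k(y)$. ∎

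*Proof of Theorem 2(2).* Assume $a\ne0$ and put $\eta=\varepsilon/3$. Starting from $0$, iterate the map $t\mapsto\max\{t+1,\lfloor(1+\eta)t\rfloor\}$ until the value exceeds $m\langle p,a\rangle$. The resulting set $\Gamma$ has $O(|I|/\varepsilon)$ elements. It meets $[t,(1+\eta)t]$ for every integer $0\le t\le m\langle p,a\rangle$.

Fix an optimal schedule with $r\le2^d$ configurations. Let configuration $j$ have multiplicity $\lambda_j$ and load $\bar L+y_j$, so that $my_j$ is an integer. Guess $r$, signs $\chi_j\in\{\pm1\}$ with $\chi_jy_j\ge0$, and numbers $\alpha_j,\beta_j\in\Gamma$ with

$$
m|y_j|\le\alpha_j\le(1+\eta)m|y_j|,\qquad\lambda_j\le\beta_j\le(1+\eta)\lambda_j.
$$

Apply Theorem 4 to the polytopes

$$
P^{(j)}=\big\{0\le\xi\le a:\ 0\le\chi_j\big(\langle p,\xi\rangle-\bar L\big)\le\alpha_j/m\big\}.
$$

Require at most $\beta_j$ generators from $P^{(j)}$, total count $m$, and total sum $a$. Return the best schedule found over all guesses.

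For the correct guess, the instance is feasible. Let $\tilde y$ and $y$ be the deviation vectors of the computed and the optimal schedule. Select $k$ machines of the computed schedule, of which $k_j$ have type $j$. Their contribution to $\tilde y^+$ is at most $(1+\eta)\sum_jk_jy_j^+$. Since $k_j/(1+\eta)\le\lambda_j$, the numbers $k_j/(1+\eta)$ describe a fractional selection of at most $k$ machines of the optimal schedule. Hence

$$
\operatorname{top}_k(\tilde y^+)\le(1+\eta)^2\operatorname{top}_k(y^+).
$$

The same argument applies to the negative parts. Lemma 12 and (2.1) now give $\Phi_w(\tilde y)\le(1+\eta)^2\Phi_w(y)\le(1+\varepsilon)\Phi_w(y)$.

There are $(|I|/\varepsilon)^{O(2^d)}$ guesses. Each call has $\tau\le2^d$ and takes time $2^{2^{O(d)}}|I|^{O(1)}$.

For envy, guess only $\alpha,\alpha'\in\Gamma$ and test the load interval $[\bar L-\alpha/m,\bar L+\alpha'/m]$ with $\tau=1$. One of these $|\Gamma|^2$ intervals contains all loads of an optimal schedule and has length at most $1+\eta$ times its envy. ∎

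## 5 Declaration of Generative AI Use

This paper was written by an AI model. Its proofs have not been checked by a human or by a proof assistant.

## A Envy-Free Allocation

*Proof of Theorem 3.* For $\tau=1$, an allocation is envy-free exactly when every bundle has the average value. Theorem 4 decides whether such an allocation exists.

For membership in NP, consider two distinct bundles that agree modulo $2$ and belong to agents of the same type. Replacing both by their midpoint preserves the utilities of their owners and creates no envy. As in Lemma 5, at most $2^d$ distinct bundles per type therefore suffice.

For hardness, take an instance of Shared Point-in-Cone and define $U$ and $G$ as in Proposition 11. Use the $h+3$ item types $\xi=(x,g^+,g^-,t)$ with multiplicities

$$
a=(nU\mathbf 1,\ nG+\gamma,\ nG-\gamma,\ 1).
$$

Let $A^\circ\xi^\circ=e$ consist of the worker rows (R1)–(R3). Put $e''=A^\circ a^\circ-ne$ and $A\xi=A^\circ\xi^\circ+t(e-e'')$. Then $Aa=(n+1)e$, and the first row reads $g^++g^-+2Gt=2G$. The kernel condition follows from (R1) and (R2).

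Apply Lemma 10 with $m=n+1$ and

$$
\Omega=\langle z,nU\mathbf 1\rangle+1,\qquad
\langle\delta,\xi\rangle=\langle z,x\rangle-\Omega t,\qquad
\Delta=2\Omega+1.
$$

Note that $\langle\delta,a\rangle=-1$. There are $n$ ordinary agents with valuation $\langle p,\xi\rangle$ and one special agent with valuation $\langle p,\xi\rangle+2\Omega t$.

Suppose that (3.1) holds with common value $s$, where $0\le s<\Omega$. Give ordinary agent $i$ the items $x=x_i$ and $g^\pm=G\pm\langle g,x_i\rangle$, and give the rest to the special agent. All bundles satisfy $A\xi=e$. Every agent values each ordinary bundle at $F+s$. The special bundle is worth less than $F$ to the ordinary agents and at least $F+\Omega$ to its owner. The allocation is therefore envy-free.

Conversely, consider an envy-free allocation. All ordinary bundles have the same $p$-value $u$, and the special bundle has a $p$-value $u'\le u$. The special agent must hold the marker $t$, since otherwise she would value some ordinary bundle at $u+2\Omega>u'$. As she envies nobody, $u\le u'+2\Omega$.

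The mean $p$-value is $F-1/(n+1)$, so every bundle has $p$-value within $\Delta$ of $F$. By Lemma 10, all bundles satisfy $A\xi=e$. The ordinary agents thus hold generators $x_i\in X$ with $\langle z,x_i\rangle=u-F$. They also hold all items of type $g^+$, which gives $\sum_i\langle g,x_i\rangle=\gamma$. Hence (3.1) holds.

Lemma 6 now gives NP-hardness for $d\le5+3=8$. Lemma 9 gives the lower bounds for a unary number of agents, exactly as in Section 3.5. ∎

## B Omitted Proof

*Proof of Lemma 8.* We may use linear inequalities, since each costs one bounded nonnegative slack variable.

For the first relation, impose

$$
0\le y'\le U\beta,\qquad 0\le y-y'\le U(1-\beta).
$$

These force $y'=0$ if $\beta=0$ and $y'=y$ if $\beta=1$.

For the second relation, put $y_0=y$ and

$$
y_{t+1}=y_t+(D^{2^t}-1)\,j_ty_t\qquad(0\le t<\kappa).
$$

Express each product $j_ty_t$ by the first relation, using the upper bound $D^{2^\kappa}U$. Then $y_\kappa=D^jy$.

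For the third relation, introduce integer variables $y_{\mathrm{hi}},y_{\mathrm{lo}}\in[0,U]$ and impose

$$
y=D^j(Dy_{\mathrm{hi}}+y')+y_{\mathrm{lo}},\qquad 0\le y'\le D-1,\qquad y_{\mathrm{lo}}+1\le D^j\cdot1.
$$

This uses the second relation twice. By uniqueness of division with remainder, these constraints are solvable exactly when $y'$ is the $j$-th digit of $y$.

Each construction has $O(\kappa)$ variables. All coefficients and bounds have $O(2^\kappa\log D+\log U)$ bits. ∎
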